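# On the Representational Efficiency of Restricted Boltzmann Machines: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery is needed to show what a Restricted Boltzmann Machine (RBM) can and cannot represent efficiently? Martens, Chattopadhyay, Pitassi and Zemel proved that symmetric log-densities need only $n^2+1$ hidden units, while inner product mod 2 needs exponentially many unless the parameters are exponentially large. We derive each result, at full strength, from one identity. The lower bound follows from writing the softplus function as the integral of its derivative, with no simulation, rounding or partition into blocks. The upper bound follows from a telescoping sum that uses $2n$ hidden units. We also show that the symmetric representation can be made exact, and that the exponent in the lower bound's trade-off between size and margin is optimal.

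## 1 Introduction

A Restricted Boltzmann Machine with visible units $\mathbf x\in\{0,1\}^n$ and hidden units $\mathbf h\in\{0,1\}^m$ assigns probabilities according to

$$p(\mathbf x,\mathbf h)\propto\exp(\mathbf x^\top W\mathbf h+\mathbf c^\top\mathbf x+\mathbf b^\top\mathbf h),$$

where $W$ is a real matrix of weights and $\mathbf b,\mathbf c$ are vectors of biases. With exponentially many hidden units, the marginal $p(\mathbf x)$ can approximate any distribution (Freund and Haussler, 1994; Le Roux and Bengio, 2008). The harder question is what can be done with few.

Martens et al. (2013) gave a two-part answer. Their Theorem 7 shows that $n^2+1$ hidden units suffice when $\log p(\mathbf x)$ depends only on $\sum_i x_i$. Their Theorem 10 shows that roughly $2^{n/4}$ are needed to separate the two classes of inner product mod 2 (IP), provided the parameters are not too large in the positive direction.

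Their proof of the lower bound sorts the rows and columns of the IP matrix and cuts it into blocks. It then cancels diagonally adjacent blocks using Lindsey's lemma, estimates the unmatched blocks, and optimizes the block size. Later, Malach and Shalev-Shwartz (2020) treated Lipschitz neurons by rounding weights to a grid, passing to a linear class, and optimizing the grid spacing. Their estimate decays as $2^{-n/6}$ and needs bounds on the magnitudes of the weights. Reinhart and De les Coves (2026) obtained extensions to higher-order interactions through threshold functions and communication complexity.

The upper bound has also been revisited. Gu et al. (2019) reduced the size to $2n+1$. Reinhart and De les Coves (2026, Appendix B) give a construction in which an auxiliary quadratic is cancelled by neurons that are switched on by single input bits.

Our main simplification concerns the lower bound. A softplus neuron is exactly an integral of products of a function of one half of the input and a function of the other half. The total mass of this integral is the neuron's largest output. Orthogonality of parities then gives the theorem, with no approximation error to control and no parameter to optimize.

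For the upper bound we keep the known strategy of cancelling a quadratic, and reduce it to one formula that is checked by substitution. This replaces several pages of the original proof. The gain over the later linear-size constructions is more modest, and we claim no novelty for the strategy.

Section 2 fixes the definitions, Section 3 gives the construction, and Section 4 gives the lower bound. Complete proofs are in the Appendix. The two main proofs, in Appendices A.1 and B.1, invoke no result from the papers above.

## 2 RBM networks

### 2.1 The log probability as a network

Write $\mathrm{soft}(s)=\log(1+e^s)$ and $\mathrm{hard}(s)=\max(0,s)$. Summing over each hidden unit separately gives

$$\log p(\mathbf x)=\text{const}+\mathbf c^\top\mathbf x+\sum_{j=1}^m\mathrm{soft}(\mathbf w_j^\top\mathbf x+b_j),$$

where $\mathbf w_j$ is column $j$ of $W$. Martens et al. state their theorems in the following model, which takes $\mathbf c=0$.

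**Definition 1.** An *RBM network* of size $m$ computes

$$g(\mathbf x)=B+\sum_{j=1}^m\mathrm{soft}(\mathbf w_j^\top\mathbf x+b_j).$$

The summands are its *neurons*, $\mathbf w_j^\top\mathbf x+b_j$ is the *input* to neuron $j$, and $B$ is the *output bias*. A *hardplus RBM network* uses $\mathrm{hard}$ in place of $\mathrm{soft}$.

### 2.2 Boolean functions and margins

A function $g$ *represents* a Boolean function $f$ with *margin* $\delta>0$ if $g\ge\delta$ wherever $f=1$ and $g\le-\delta$ wherever $f=0$. For the corresponding RBM, the two classes are then at least $2\delta$ apart in log probability.

## 3 $2n$-sized RBM networks suffice for symmetric functions

Put $X=\sum_i x_i$. A function is *symmetric* if it has the form $f(\mathbf x)=t_X$ for real numbers $t_0,\dots,t_n$. Let $T=\max_k|t_k|$.

**Theorem 2.** *Let $f$ be symmetric, let $R\ge0$, and let $L\ge 2T+R$. Then*

$$f(\mathbf x)=t_n-Ln^2+\sum_{i=1}^n\mathrm{hard}\big(L(3nx_i-n-X)\big)+\sum_{i=1}^n\mathrm{hard}\big(L(2i-1-2X)+t_{i-1}-t_i\big).\tag{1}$$

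*Replacing $\mathrm{hard}$ by $\mathrm{soft}$ changes the right side by at most $2ne^{-R}$.*

The weights and hidden biases in (1) have magnitude at most $3nL$, and $|B|\le(n^2+1)L$. Taking $L=2T$ gives an exact hardplus network. Taking $R=\max\{0,\log(2n/\epsilon)\}$ and $L=2T+R$ gives a softplus network with error at most $\epsilon$. Since $2n\le n^2+1$, and a network can be padded with constant neurons, this proves both parts of Theorem 7 of Martens et al. for every $n\ge1$.

The idea is that $L$ fixes which neurons are active, whatever the target values. The terms containing $L$ then add up to a constant, and the other terms telescope. No affine remainder is left for an extra neuron to correct. The device of switching a neuron with one input bit comes from the building blocks of Martens et al.

The error can also be removed altogether. For this we borrow the fixed-point method that Smirnov (2026) used for deep belief networks.

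**Corollary 3.** *Every symmetric $f$ is computed exactly by a softplus RBM network of size $2n$ whose weights and hidden biases have magnitude at most $3n(2T+2+\log(2n))$. In particular, every strictly positive permutation-invariant distribution on $\{0,1\}^n$ is the visible marginal of an RBM with $2n$ hidden units.*

## 4 Lower bounds on the size of RBM networks for IP

### 4.1 The main bound

Let $n\ge 2$ be even, split $\mathbf x$ into halves $y,z\in\{0,1\}^{n/2}$, and let $\mathrm{IP}(y,z)=y^\top z\bmod 2$.

**Theorem 4.** *Suppose that a softplus or hardplus RBM network of size $m$ represents $\mathrm{IP}$ with margin $\delta$. Let $H_j$ be the largest output of neuron $j$ on $\{0,1\}^n$. Then*

$$\sum_{j=1}^m H_j\ge\delta\,2^{n/4}.\tag{2}$$

*In particular, if every weight and hidden bias is at most $C$ in value, then*

$$m\ge\frac{\delta\,2^{n/4}}{\max\{\log2,\ (n+1)C+\log2\}}.\tag{3}$$

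Theorem 10 of Martens et al. is (3) with the larger denominator $2\max\{\log 2,\,3nC+\log2\}$, so it follows. As in that theorem, the parameters may be arbitrarily negative. When $C$ and $1/\delta$ are polynomially bounded, (3) gives $m\ge2^{(1/4-\epsilon)n}$ for every fixed $\epsilon>0$ and all large even $n$.

Here $n$ is the total number of input bits, as in the statement of their theorem. Their Appendix F.3 uses $n$ for the length of each half, so the argument given there yields $2^{n/8}$ in our notation. Theorem 4 covers both readings.

The proof rests on the identity

$$\mathrm{soft}(u+v)=\int_{-\infty}^{\infty}\mathbf 1[u>s]\;\sigma(s+v)\,ds,\qquad \sigma(s)=\mathrm{soft}'(s)=\frac1{1+e^{-s}},\tag{4}$$

where $u$ and $v$ are the contributions of $y$ and $z$ to a neuron's input. For each $s$, the first factor selects a set of rows of the IP sign matrix, and the second rescales its columns. The sum of the selected rows is small on average because the rows are orthogonal. Very negative weights do no harm because $\sigma$ is integrable at $-\infty$.

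The ingredients are classical. Bounding a network's correlation one neuron at a time is the discriminator method of Hajnal et al. (1993). The orthogonality calculation is the usual proof of Lindsey's lemma (see Chor and Goldreich, 1988). The view of softplus as a superposition of shifted sigmoids is familiar from Nair and Hinton (2010). Our contribution is to use (4) in place of the discretization step of the earlier proofs.

### 4.2 Tightness, and other activation functions

The two results in this subsection are not needed for the main theorems. The first shows that the short proof loses nothing in the exponent.

**Proposition 5.** *For every even $n\ge2$, some RBM network of size $2n\cdot2^{n/2}$, with weights and hidden biases of magnitude $O(n\log n)$, represents $\mathrm{IP}$ with margin $2^{n/4}$.*

These networks meet (3) to within a factor $O(n^3\log n)$. Hence the constant $1/4$ cannot be increased in a bound of that form valid for all $\delta$. This does not determine the best exponent for constant $\delta$.

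Martens et al. deduce their lower bound from an auxiliary result about arbitrary monotone activations (their Theorem 17). For completeness we recover that result too. We keep their idea of sorting into blocks, but need it for only one half of the input.

**Proposition 6.** *Let $G_j(y,z)=h_j(u_j(y)+v_j(z))$, where $h_j$ is monotone, $u_j$ and $v_j$ are arbitrary real functions, and $|G_j|\le H$. If $B+\sum_{j=1}^mG_j$ represents $\mathrm{IP}$ with margin $\delta$, then $m\ge\delta\,2^{n/8}/(2H)$.*

## 5 Conclusions and Future Work

The two main theorems of Martens et al. follow from the identities (1) and (4), with slightly better parameters and without passing through threshold networks. The same identities lead to exact representations of symmetric functions and to the optimal exponent in the trade-off between size and margin for IP.

Our arguments do not determine the least size that suffices for all symmetric functions, or the least size for IP at constant margin. They also give no useful lower bound when the parameters are unrestricted. For recent work on threshold and ReLU networks in that regime, see Tomar (2026) and the references there.

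## A Proofs for Section 3

### A.1 Proof of Theorem 2

In the first sum of (1), the input to neuron $i$ is $L(2n-X)\ge R$ if $x_i=1$, and $-L(n+X)\le-R$ if $x_i=0$. This sum therefore equals $LX(2n-X)$.

In the second sum, $|t_{i-1}-t_i|\le L-R$. So the input to neuron $i$ is at least $R$ if $i>X$, and at most $-R$ if $i\le X$. This sum therefore equals

$$L\sum_{i=X+1}^n\big(2(i-X)-1\big)+\sum_{i=X+1}^n(t_{i-1}-t_i)=L(n-X)^2+t_X-t_n.$$

Since $X(2n-X)+(n-X)^2=n^2$, identity (1) follows.

Each of the $2n$ inputs $s$ has $|s|\ge R$, so $0\le\mathrm{soft}(s)-\mathrm{hard}(s)=\log(1+e^{-|s|})\le e^{-R}$. Summing gives the error bound. $\square$

### A.2 Proof of Corollary 3

We use Brouwer's theorem: a continuous map from a closed cube to itself has a fixed point.

Let $t=(t_0,\dots,t_n)$ and $Q=t+[-1,1]^{n+1}$, and fix $L=2T+2+\log(2n)$. For $\tau\in Q$, form the softplus network of Theorem 2 with target values $\tau$. Its output is symmetric, because permuting the bits of $\mathbf x$ permutes the neurons of the first sum and fixes those of the second.

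Write its $n+1$ output values as $\tau+e(\tau)$. The map $e$ is continuous, and $\|e(\tau)\|_\infty\le1$ by Theorem 2 with $R=\log(2n)$. Thus $\tau\mapsto t-e(\tau)$ maps $Q$ into itself. At a fixed point, $\tau+e(\tau)=t$. For the claim about distributions, take $f=\log p$. $\square$

## B Proofs for Section 4

Let $N=2^{n/2}$, and let $\mathbb E$ denote the average over *nonzero* $z\in\{0,1\}^{n/2}$. For a set $S\subseteq\{0,1\}^{n/2}$ and a function $G(y,z)$, put

$$\chi_S(z)=\sum_{y\in S}(-1)^{y^\top z},\qquad \widehat G(z)=\sum_y(-1)^{y^\top z}G(y,z).$$

### B.1 Proof of Theorem 4

Distinct parities are orthogonal, so the average of $\chi_S(z)^2$ over all $z$ is $|S|$. Omitting $z=0$, where this square is largest, cannot raise the average. By Cauchy–Schwarz,

$$\mathbb E|\chi_S|\le\sqrt{|S|}\le\sqrt N.\tag{5}$$

Write neuron $j$ as $G_j(y,z)=\mathrm{soft}(u(y)+v(z))$, moving a constant between $u$ and $v$ so that $\max v=0$. With $U=\max u$, we have $H_j=\mathrm{soft}(U)$. Identity (4), which is the fundamental theorem of calculus, gives

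$$\widehat G_j(z)=\int_{-\infty}^{U}\chi_{\{y\,:\,u(y)>s\}}(z)\;\sigma(s+v(z))\,ds.$$

Since $0\le\sigma(s+v(z))\le\sigma(s)$, inequality (5) yields

$$\mathbb E|\widehat G_j|\le\sqrt N\int_{-\infty}^U\sigma(s)\,ds=\sqrt N\,H_j.\tag{6}$$

For a hardplus neuron, the same lines hold with $\sigma(s)=\mathbf 1[s>0]$.

The margin condition for $g=B+\sum_jG_j$ says that $(-1)^{y^\top z}g(y,z)\le-\delta$ everywhere. Sum this over $y$. For $z\ne0$ the constant $B$ cancels, leaving $\sum_j\widehat G_j(z)\le-N\delta$. Hence

$$N\delta\le\sum_{j=1}^m\mathbb E|\widehat G_j|.\tag{7}$$

Together, (6) and (7) give (2). If the weights and hidden biases are at most $C$, then every neuron's input is at most $\max\{0,(n+1)C\}$. Since $\mathrm{hard}\le\mathrm{soft}\le\mathrm{hard}+\log2$, bound (3) follows. $\square$

### B.2 Proof of Proposition 5

Put $\theta_i=\frac\pi2(y_i+z_i)-\frac\pi4$. Checking the cases $y_i+z_i=0,1,2$ shows that $2\cos\theta_i=\sqrt2\,(-1)^{y_iz_i}$. The product-to-sum formula gives

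$$-2^{n/4}(-1)^{y^\top z}=-\prod_{i=1}^{n/2}2\cos\theta_i=\sum_{\eta\in\{\pm1\}^{n/2}}-\cos\Big(\sum_i\eta_i\theta_i\Big).$$

The left side represents IP with margin $2^{n/4}$.

Fix $\eta$, and complement $y_i$ and $z_i$ wherever $\eta_i=-1$. In the new variables, $\sum_i\eta_i\theta_i$ is a constant plus $\pi/2$ times the number of ones. The corresponding summand is therefore symmetric, with $T\le1$. Corollary 3 computes it with $2n$ neurons of the form in (1), with $L=4+\log(2n)$. These neurons have weights of magnitude at most $3nL$ and inputs of magnitude at most $2nL$.

Returning to the original variables changes only the signs of the weights. Each new hidden bias is the neuron's input at $\mathbf x=0$, so it has magnitude at most $2nL$. Adding the $2^{n/2}$ networks proves the claim. $\square$

### B.3 Proof of Proposition 6

Fix a neuron $G=h(u(y)+v(z))$. List the $y$'s as $y^1,\dots,y^N$ in nondecreasing order of $u$, and cut the list into consecutive blocks of length $\ell$, a power of two chosen below.

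For $z\ne0$, the partial sums $P_r=\chi_{\{y^1,\dots,y^r\}}(z)$ satisfy $P_N=0$. The sequence $G(y^r,z)$ is monotone in $r$, so its total variation is at most $2H$. Summation by parts gives

$$|\widehat G(z)|=\Big|\sum_{r<N}P_r\big(G(y^r,z)-G(y^{r+1},z)\big)\Big|\le2H\max_r|P_r|.$$

A cut after position $r$ splits at most one block, so

$$2|P_r|=|P_r-(P_N-P_r)|\le\ell+\sum_{\text{blocks }S}|\chi_S(z)|.$$

By (5), $\mathbb E|\widehat G|\le H(\ell+N/\sqrt\ell)$.

Take $\ell$ to be the largest power of two not exceeding $N^{3/4}$. For $N\ge4$ we have $\ell\ge\sqrt N$, and hence $\ell+N/\sqrt\ell\le2N^{3/4}$. For $N=2$ this last inequality reads $3\le2^{7/4}$, which also holds. The derivation of (7) did not use the form of the neurons, so $N\delta\le2mHN^{3/4}$, as required. $\square$
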